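\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\df}[1]{{\bfseries\itshape #1}}

\title{Increasing vertex-connectivity by one at locally vertex-induced costs -- via half-edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of making a $(k-1)$-connected undirected graph on $n$ vertices $k$-connected by adding new edges of minimum total cost. The problem is NP-hard for general costs. It is known to be polynomially solvable if the costs are vertex-induced on the whole graph and, for $k=n-3$, if they are vertex-induced on every square of the complement. We prove a common generalization for every $k$. It suffices that the costs are nonnegative and {\em locally vertex-induced}, i.e., vertex-induced across each vertex cut of size $k-1$, with potentials that may differ from cut to cut. Using half-edges, we reduce this problem to one weighted $b$-matching computation on $O(n)$ vertices, also when the number of new edges at each vertex has a prescribed upper bound. The running time is $O(kn^4)$, compared with $O(kn^7)$ for V\'egh's algorithm for unit costs, and it is $O(n^2\log n)$ if $n-k$ is constant. The reduction preserves degrees. This yields a characterization of locally vertex-induced costs by M-convexity and, for positive vertex costs, a proof of V\'egh's conjecture that the degree sequences of optimal solutions form a base polytope.
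\end{abstract}

\section{Introduction}

A graph with more than $k$ vertices is \emph{$k$-connected} if it stays connected after the removal of any set of fewer than $k$ vertices. Let $G$ be a $(k-1)$-connected graph on $n>k$ vertices. A \emph{link} is a pair of nonadjacent vertices, and a set of links is \emph{augmenting} if adding it makes $G$ $k$-connected. Each link $xy$ has a nonnegative cost $c(xy)$, and we look for an augmenting set of minimum cost. The number $k$ is part of the input. The problem is NP-hard both for $k=2$ \cite{FJ81} and for $k=n-3$ \cite{BK12}. We start from two of its tractable cases.

{\em Vertex-induced costs.} The costs are \emph{vertex-induced} on a set of links if there are real numbers $r(v)$, called \emph{potentials}, with $c(xy)=r(x)+r(y)$ for all links $xy$ of this set. V\'egh \cite{Vegh11} solved the problem for unit costs in time $O(kn^7)$ and extended his algorithm to costs that are vertex-induced on the set of all links.

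{\em Square-free $2$-matchings.} For $k=n-3$ the links form a subcubic graph. A set of links is augmenting exactly when the remaining links form a $2$-matching without squares (cycles of length four). In this case a much weaker assumption is enough. B\'erczi and Kobayashi \cite{BK12} gave a polynomial algorithm, based on jump systems, for weights that are vertex-induced on each square separately. Paluch and Wasylkiewicz \cite{PW20} solved the same problem in time $O(n^2\log n)$. They replace some of the squares with gadgets made of \emph{half-edges}, which carry the potentials, compute one weighted $b$-matching, and then get rid of the other squares by exchanges that lose no weight.

{\em Our results.} We show that this scheme works for every $k$. Call a pair of disjoint nonempty vertex sets a \emph{cut} if no edge joins them and exactly $k-1$ vertices lie outside them. The costs are \emph{locally vertex-induced} if, for every cut, they are vertex-induced on the links between its two sides. No agreement between the potentials of different cuts is required. We prove the following for $(k-1)$-connected graphs and nonnegative costs.

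\begin{itemize}
\item For locally vertex-induced costs, a minimum cost augmenting set can be found in time $O(kn^4)$, and in time $O(n^2\log n)$ if $n-k$ is constant. Upper bounds on the degrees of the augmenting set may be prescribed (Theorem~\ref{thm:main}). Although $G$ may have exponentially many cuts, the algorithm computes a single weighted $b$-matching in a graph with $O(n)$ vertices.
\item The costs are locally vertex-induced if and only if, in $G$ and in all graphs obtained from $G$ by adding edges, the minimum cost of an augmenting multiset of links is an M-convex function of its degree sequence (Theorem~\ref{thm:mconvex}).
\item For costs induced by positive potentials on the whole graph, the degree sequences of optimal augmenting sets are the integer points of a base polytope (Theorem~\ref{thm:base}). V\'egh \cite{Vegh11} conjectured this for vertex-induced costs. Positivity is needed to exclude optimal solutions with superfluous links of cost zero.
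\end{itemize}

Locally vertex-induced costs form a much wider class than vertex-induced ones. For $k=2$ they include the shortest path distances in $G$ under arbitrary nonnegative edge lengths, since the distance to the cut vertex is a potential. If the links form a graph without squares, then every cut has a side consisting of one vertex, and \emph{all} costs are locally vertex-induced. So the problem contains the minimum cost edge cover problem in regular graphs without squares.

Passing to the complement gives an algorithm for restricted $t$-matchings for every $t$ (Corollary~\ref{cor:t}). For $t=2$ it is the square-free result of \cite{PW20}, with the same running time, for subcubic graphs that contain no $K_{2,3}$. This restriction reflects the assumption that $G$ is $(k-1)$-connected, which we need throughout.

{\em The method and its sources.} The idea of covering a maximal family of noncrossing sets first, and then reaching the other sets by exchanging ends of edges, goes back to Frank \cite{Frank99}. Frank and V\'egh \cite{FV08} used it for digraphs and V\'egh \cite{Vegh11} for undirected graphs. The structural lemmas of Sections~\ref{sec:skeleton} and~\ref{sec:flips}, and the fact that such exchanges suffice, are versions of V\'egh's results. We prove them in full, because we need to know which links are exchanged and how many exchanges are made. V\'egh covers the noncrossing family by means of Fleiner's theorem on symmetric chain covers \cite{Fleiner97}, which rests on matchings, and he recovers the links from repeated computations of the optimum value.

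We add two ingredients. The first is a system of gadgets that splits a link into two half-edges and a sequence of \emph{connectors}. Each connector pays for the change of potentials between two nested cuts, so both costs and degrees are represented exactly. The second is a description of the intermediate families of cuts by implications between Boolean variables. It allows us to carry out all exchanges quickly, after a single matching computation.

{\bf Related work.} Half-edges were introduced in \cite{PEZ12}. Weights that are vertex-induced on each forbidden subgraph were studied in bipartite graphs by Makai \cite{Makai07} and Takazawa \cite{Takazawa09}. Kobayashi, Szab\'o and Takazawa \cite{KST12} characterized them there by M-concavity. Paluch and Wasylkiewicz \cite{PW24} treated forbidden $t$-regular complete partite subgraphs in graphs of maximum degree $t+1$. Their gadgets are attached to pairwise vertex-disjoint subgraphs, whereas ours have to interact. For arbitrary costs, augmentation by one admits a constant-factor approximation \cite{BN26}.

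When the initial connectivity is arbitrary, the problem with unit costs is polynomially solvable in digraphs \cite{FJ95} and, for fixed $k$, in undirected graphs \cite{JJ05}. For $k=n-3$ it becomes the square-free $2$-matching problem in general graphs, for which Noguchi and Terao \cite{NT26} gave an approximation scheme. M\"omke \cite{Momke26} recently gave a polynomial algorithm for weighted triangle-free $2$-matchings in general graphs. Our results do not cover these problems.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a simple $(k-1)$-connected graph with $n>k\geq 1$ vertices, and $\Delta=n-k$. For a multiset $F$ of links, $c(F)$ is its total cost and $d_F\in\mathbb{N}^V$ is its degree sequence.

A \df{separator} is a set $S$ of $k-1$ vertices such that $G-S$ is disconnected. The vertex sets of the components of $G-S$ are the \df{pieces} of $S$, and $p(S)$ is their number. The separator is \df{small} if $p(S)=2$ and \df{large} otherwise. For a piece $C$ of $S$, we write $C^*$ for the union of the other pieces of $S$. A link \df{bridges} $S$ if its ends lie in different pieces of $S$.

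Two disjoint nonempty vertex sets with no edge between them have at most $\Delta+1$ vertices in total. In particular, every vertex is an end of at most $\Delta$ links. A \df{cut} is an ordered pair $X=(X^-,X^+)$ of such sets with exactly $\Delta+1$ vertices in total. Its sides $X^-$ and $X^+$ are the \df{tail} and the \df{head}. The remaining vertices form a separator $S_X$, and we call $X$ small or large according to $S_X$. The \df{reverse} of $X$ is $\overline{X}=(X^+,X^-)$. A link \df{covers} $X$ if it has one end in each side. A multiset of links is augmenting if and only if every cut is covered by one of its links.

Neither side of a cut can be enlarged. Thus each side consists of all vertices that are outside the other side and have no neighbor in it. This has two consequences.
\begin{enumerate}[label=(F\arabic*)]
\item For cuts $X$ and $Y$ we have $X^-\subseteq Y^-$ if and only if $X^+\supseteq Y^+$. In this case we write $X\leq Y$.
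\item Every vertex of a separator has a neighbor in each of its pieces. Hence a piece determines its separator.
\end{enumerate}

Cuts $X$ and $Y$ are \df{dependent} if their tails intersect and their heads intersect. They \df{cross} if they are dependent and incomparable. For dependent cuts let
\[
X\wedge Y=(X^-\cap Y^-,\,X^+\cup Y^+),\qquad X\vee Y=(X^-\cup Y^-,\,X^+\cap Y^+).
\]

\begin{claim}\label{cl:uncross}
If cuts $X$ and $Y$ are dependent, then $X\wedge Y$ and $X\vee Y$ are cuts. A link that covers one of them covers $X$ or $Y$.
\end{claim}
\begin{proof}
Each of the two pairs consists of disjoint nonempty sets with no edge between them. The sizes of the four sets add up to $2(\Delta+1)$, so both pairs are cuts. The second statement follows from the definitions.
\end{proof}

Unless stated otherwise, the costs are nonnegative and locally vertex-induced. Hence, for every cut $X$,
\begin{equation}\label{eq:square}
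c(x_1y_1)+c(x_2y_2)=c(x_1y_2)+c(x_2y_1)\qquad\text{for } x_1,x_2\in X^-,\ y_1,y_2\in X^+ .
\end{equation}
The next claim extends the observation, used in \cite{PW20}, that any weights on a triangle are vertex-induced.

\begin{claim}\label{cl:potentials}
For every separator $S$ there is a function $r_S:V\setminus S\to\mathbb{R}$ such that $c(xy)=r_S(x)+r_S(y)$ for every link $xy$ that bridges $S$.
\end{claim}
\begin{proof}
Let $C$ be a piece of $S$ and let $r$ be potentials for the cut $(C,C^*)$. If $S$ is small, we are done. Otherwise, consider the links inside $C^*$ that bridge $S$. They form a connected graph. If $xy$ and $xy'$ are two of them and $a\in C$, then some cut has $a,x$ in its tail and $y,y'$ in its head. By \eqref{eq:square}, $c(xy)-r(x)-r(y)=c(xy')-r(x)-r(y')$. So this difference has the same value $\delta$ on all these links. We add $\delta/2$ to $r$ on $C^*$ and subtract $\delta/2$ on $C$.
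\end{proof}

Given vectors $l,u$ of nonnegative integers indexed by the vertices of a graph, an \df{$(l,u)$-matching} is an edge set in which the degree of each vertex $v$ lies in its \df{capacity interval} $[l(v),u(v)]$.

\begin{theorem}[\cite{Gabow83}]\label{thm:gabow}
In a graph $(V',E')$ with real edge costs one can find a minimum cost $(l,u)$-matching, or decide that there is no $(l,u)$-matching, in time $O\big((\sum_{v\in V'}u(v))\min\{|E'|\log|V'|,|V'|^2\}\big)$.
\end{theorem}

\section{Outline of the Algorithm}

The input consists of $G$, $k$, $c$ and degree bounds $b\in\mathbb{N}^V$. Setting $b(v)=\Delta$ leaves the vertex $v$ unrestricted. The notions used in the steps below are defined in the following sections.

\begin{algorithm}[H]
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=4em]
\item Find a skeleton $\cS$, which is a family of $O(n)$ separators.
\item Build a graph $G'$ with costs $c'$ that contains a gadget for each member of $\cS$. Give each gadget vertex the capacity interval $[1,1]$ and each $v\in V$ the interval $[0,\min\{b(v),\Delta\}]$.
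\item Find a minimum cost $(l,u)$-matching $M$ of $G'$. If there is none, report that the instance is infeasible.
\item Assemble the edges of $M$ into a multiset $F$ of links that covers all cuts whose separators are in $\cS$.
\item Exchange ends of links of $F$ until all cuts are covered. Delete repeated copies of links and return $F$.
\end{enumerate}
\caption{Computing a minimum cost augmenting set $F$ with $d_F\leq b$.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be a $(k-1)$-connected graph on $n>k$ vertices with nonnegative, locally vertex-induced costs, and let $b\in\mathbb{N}^V$. Algorithm~\ref{alg:main} finds an augmenting set $F$ of minimum cost among those with $d_F\leq b$, or correctly reports that there is none. It runs in time
\[
O\big(kn\Delta^3+n^2\Delta\min\{\Delta\log n,\,n\}\big),
\]
which is $O(kn^4)$ for all $k$ and $O(n^2\log n)$ for constant $\Delta=n-k$.
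\end{theorem}
\begin{proof}
By Theorem~\ref{thm:to-matching}, every augmenting set with degrees at most $b$ gives an $(l,u)$-matching of $G'$ of the same cost. By Theorems~\ref{thm:from-matching} and~\ref{thm:flips}, Steps 4 and 5 turn $M$ into an augmenting multiset with the same cost and the same degrees on $V$. Deleting repeated copies increases neither the cost nor the degrees. The running time is proved in Section~\ref{sec:time}.
\end{proof}

A \df{$t$-matching} is an edge set in which all degrees are at most $t$. By a \df{biclique} we mean a complete bipartite subgraph, not necessarily induced, with two nonempty sides.

\begin{corollary}\label{cor:t}
Let $t\geq1$ and let $H$ be a graph on $n$ vertices that has no biclique on $t+3$ vertices. Suppose that its edge weights are nonnegative and vertex-induced on every biclique on $t+2$ vertices. Then a maximum weight $t$-matching of $H$ that contains no biclique on $t+2$ vertices can be found in time $O(n^5)$, and in time $O(n^2\log n)$ for fixed $t$.
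\end{corollary}
\begin{proof}
We may assume that $n\geq t+2$. Let $G$ be the complement of $H$ and let $k=n-t-1$. Then $G$ is $(k-1)$-connected, and its cuts correspond to the bicliques of $H$ on $t+2$ vertices, which include the stars $K_{1,t+1}$. So the feasible $t$-matchings are the complements in $E(H)$ of the augmenting sets.
\end{proof}

\section{A skeleton of separators}\label{sec:skeleton}

In this section we choose the separators that receive gadgets.

\begin{definition}
Let $C$ and $C'$ be pieces of two different separators. We say that $C$ \df{faces} $C'$ if $C^*\subseteq C'$.
\end{definition}

By (F1), applied to the cuts $(C^*,C)$ and $(C',C'^*)$, this condition is equivalent to $C'^*\subseteq C$. So the relation is symmetric. Two different separators are \df{compatible} if, for every link $xy$ that bridges both, the piece containing $x$ of one of them faces the piece containing $y$ of the other.

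Cuts of two compatible separators do not cross. Indeed, suppose that both cuts have $x$ in the tail and $y$ in the head. Name them $X$ and $Y$ so that the piece $C\ni y$ of $S_X$ faces the piece $C'\ni x$ of $S_Y$. Then $X^-\subseteq C^*\subseteq C'\subseteq Y^-$. For two small separators the converse holds as well, because the sides of their cuts are pieces.

\begin{lemma}\label{lem:large}
A large separator is compatible with every other separator.
\end{lemma}
\begin{proof}
Let $S$ be large, let $S'\neq S$, and let $xy$ bridge both. Let $C_x$ and $C_y$ be the pieces of $S$ containing $x$ and $y$, and let $D$ be a third piece of $S$. Take a cut $X$ with $S_X=S'$, $x\in X^-$ and $y\in X^+$. By Claim~\ref{cl:uncross}, both
\[
X\wedge(C_x,\,C_x^*)\qquad\text{and}\qquad X\wedge(C_x\cup D,\,C_x^*\setminus D)
\]
are cuts, so each has $\Delta+1$ vertices. They have the same vertices outside $D$. Inside $D$, the first has all vertices and the second has those not in $S'$. Hence $D$ avoids $S'$ and lies in a piece $D'$ of $S'$. By the symmetry between $x$ and $y$ we may assume that $y\notin D'$.

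By (F2), the nonempty set $S\setminus S'$ lies in $D'$. So the piece of $S'$ containing $y$ avoids $S$ and lies in $C_y$. Using (F2) again, we get $S'\setminus S\subseteq C_y$. Therefore every piece of $S$ other than $C_y$ avoids $S'$. It also has a neighbor in $S\setminus S'$, so it lies in $D'$. Thus $C_y^*\subseteq D'$, and in particular $x\in D'$.
\end{proof}

\begin{definition}\label{def:skeleton}
Let $\cF_0$ be the family of all cuts. Let $K_1,\ldots,K_q$ be small cuts with distinct separators such that $K_i\in\cF_{i-1}$, where $\cF_i$ consists of the members of $\cF_{i-1}$ that cross neither $K_i$ nor $\overline{K_i}$. Suppose that every small cut in $\cF_q$ equals some $K_i$ or $\overline{K_i}$. Then the separators of $K_1,\ldots,K_q$ together with all large separators form a \df{skeleton} $\cS$.
\end{definition}

A skeleton exists, since we can extend the sequence for as long as the last condition fails. Each family $\cF_i$ is closed under reversal, and every cut in $\cF_q$ has its separator in $\cS$. By Lemma~\ref{lem:large} and the remark before it, the members of $\cS$ are pairwise compatible.

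\begin{lemma}\label{lem:size}
For every vertex $v$, the sum of $p(S)-1$ over all $S\in\cS$ with $v\notin S$ is at most $2\Delta$. Moreover, $\sum_{S\in\cS}(p(S)-1)<2n$.
\end{lemma}
\begin{proof}
The first sum counts the pieces $C\not\ni v$ of the separators $S\not\ni v$ in $\cS$. These pieces are distinct by (F2), and they consist of non-neighbors of $v$. If two of them share a vertex $x$, then $xv$ bridges both of their separators, and by compatibility one piece contains the other. So they form a laminar family on at most $\Delta$ vertices, which has at most $2\Delta$ members. When we sum over all $v$, each separator is counted $\Delta+1$ times. This gives the second bound.
\end{proof}

For a link $vw$, let $L(v,w)$ be the family of cuts with $v$ in the tail and $w$ in the head. A cut $X$ \df{avoids} an ordered pair $(x,y)$ of vertices if $x\notin X^-$ or $y\notin X^+$.

\begin{lemma}\label{lem:closed}
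Let $K$ be a cut and $vw$ a link. Let $A$ be the one of $K^-$ and $V\setminus K^-$ that does not contain $v$, and let $B$ be the one of $K^+$ and $V\setminus K^+$ that does not contain $w$. A cut in $L(v,w)$ does not cross $K$ if and only if it avoids all pairs in $A\times B$.

Consequently, if $X,Y\in\cF_i$ are dependent, then $X\wedge Y$ and $X\vee Y$ are in $\cF_i$.
\end{lemma}
\begin{proof}
By (F1), $X$ crosses $K$ exactly when $X^-$ meets both $K^-$ and its complement and $X^+$ meets both $K^+$ and its complement. For $X\in L(v,w)$, two of these four conditions are witnessed by $v$ and $w$. This proves the first statement. Two dependent cuts lie in a common family $L(v,w)$, and so do their meet and join. A pair avoided by $X$ and $Y$ is avoided by $X\wedge Y$ and $X\vee Y$. This proves the second statement.
\end{proof}

\section{Gadgets for the skeleton}\label{sec:gadgets}

Suppose that a piece $C$ of $S$ faces a piece $C'$ of $S'$. For any $x\in C^*$ and $y\in C'^*$ the pair $xy$ is a link that bridges both separators. By Claim~\ref{cl:potentials},
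\begin{equation}\label{eq:gamma}
r_{S'}(x)-r_S(x)=r_S(y)-r_{S'}(y).
\end{equation}
The left side does not depend on $y$ and the right side does not depend on $x$. So both are equal to a constant, which we denote by $\gamma(C,C')=\gamma(C',C)$.

\begin{claim}\label{cl:chain}
For $j=1,\ldots,m$ let $C_j$ and $D_j$ be different pieces of a separator $S_j$, and suppose that $D_j$ faces $C_{j+1}$ for $j<m$. Then $C_1\subsetneq\cdots\subsetneq C_m$ and $D_1\supsetneq\cdots\supsetneq D_m$. Moreover, for $x\in C_1$ and $y\in D_m$,
\[
c(xy)=r_{S_1}(x)+\sum_{j<m}\gamma(D_j,C_{j+1})+r_{S_m}(y).
\]
\end{claim}
\begin{proof}
We have $C_j\subseteq D_j^*\subseteq C_{j+1}$ and $D_{j+1}\subseteq C_{j+1}^*\subseteq D_j$. Pieces of different separators are different by (F2). Since $x\in D_j^*$, we have $\gamma(D_j,C_{j+1})=r_{S_{j+1}}(x)-r_{S_j}(x)$. So the right side equals $r_{S_m}(x)+r_{S_m}(y)$, and $xy$ bridges $S_m$.
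\end{proof}

The \df{gadget} for $S\in\cS$ consists of $2p(S)-2$ new vertices, called \df{slots}. Each piece of $S$ has one slot of its own, which \df{serves} only this piece. The other $p(S)-2$ slots serve all pieces of $S$. The vertices of $G'$ are the slots and the vertices of $G$. There are three kinds of edges, with costs $c'$ as follows.
\begin{itemize}
\item Every link $xy$ is an edge of cost $c(xy)$.
\item If a slot $\sigma$ serves a piece $C$ of $S$ and $v\in C$, then $\sigma v$ is a \df{half-edge} of cost $r_S(v)$. It \df{uses $\sigma$ for $C$}.
\item If slots $\sigma$ and $\sigma'$ serve pieces $C$ and $C'$ that face each other, then $\sigma\sigma'$ is a \df{connector} of cost $\gamma(C,C')$. It uses $\sigma$ for $C$ and $\sigma'$ for $C'$.
\end{itemize}
Two separators $S$ and $S'$ have at most one pair of facing pieces $C,C'$. Indeed, $C'^*\subseteq C$ and (F2) imply that $C$ contains $S'\setminus S$, and likewise $C'$ contains $S\setminus S'$. So $G'$ is a simple graph.

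The purpose of the gadget is the following. An augmenting set contains a spanning tree on the pieces of $S$. The slots stand for the ends of the links of this tree, and they force every piece to contain at least one end. A half-edge fixes the position of an end. A connector says that the same link is used again at the next separator. When a small cut is a square, its two slots play the role of the two global vertices of the gadget in \cite{PW20}.

A multiset $M$ of edges of $G'$ is \df{admissible} if every slot has degree exactly one in it. We write $d_M$ for its degree sequence on $V$. The next two theorems relate admissible multisets to multisets of links.

\begin{theorem}\label{thm:to-matching}
For every augmenting multiset $F$ there is an admissible $M$ with $c'(M)=c(F)$ and $d_M=d_F$. If $F$ is a set, then so is $M$.
\end{theorem}
\begin{proof}
For each $S\in\cS$ choose $p(S)-1$ links of $F$ that form a spanning tree on the pieces of $S$. Every piece contains an end of one of them. So we can assign their $2p(S)-2$ ends bijectively to the slots of $S$, giving each end a slot that serves its piece.

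A link of $F$ that was never chosen is put into $M$. Now consider a link $xy$ chosen for the separators $S_1,\ldots,S_m$. Let $C_j\ni x$ and $D_j\ni y$ be pieces of $S_j$, and let $\sigma_j$ and $\tau_j$ be the slots assigned to these two ends. By compatibility, for $i\neq j$ either $D_i$ faces $C_j$, and then $C_i\subsetneq C_j$, or $D_j$ faces $C_i$, and then $C_j\subsetneq C_i$. We number the separators so that the sets $C_j$ increase. Then $D_j$ faces $C_{j+1}$. We put into $M$ the edges
\[
x\sigma_1,\quad \tau_1\sigma_2,\quad\ldots,\quad\tau_{m-1}\sigma_m,\quad\tau_my .
\]
They contribute the same degrees on $V$ as $xy$, and by Claim~\ref{cl:chain} their total cost is $c(xy)$. Each slot is used exactly once.
\end{proof}

\begin{theorem}\label{thm:from-matching}
Given an admissible $M$, we can find a multiset $F$ of links with $c(F)=c'(M)$ and $d_F=d_M$ that covers every cut in $\cF_q$.
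\end{theorem}
\begin{proof}
Fix $S\in\cS$ and count, for each piece, the slots that $M$ uses for it. These $p(S)$ numbers are positive and add up to $2p(S)-2$. So they are the degrees of a tree $T_S$ on the pieces. We split the slots of $S$ into pairs, one for each edge $CD$ of $T_S$, so that one slot of the pair is used for $C$ and the other for $D$.

The pairs of all gadgets and the connectors of $M$ form disjoint paths and cycles on the slots, along which pairs and connectors alternate. Walking along such a component, we meet edges $C_1D_1,C_2D_2,\ldots$ of the trees, where $D_j$ faces $C_{j+1}$. By Claim~\ref{cl:chain} the sets $C_j$ strictly increase, so the component is a path. The two slots at its ends are joined by half-edges of $M$ to vertices $x\in C_1$ and $y\in D_m$, where $m$ is the number of pairs on the path.

We replace these two half-edges and the connectors of the path with the link $xy$. This preserves the degrees on $V$ and, by Claim~\ref{cl:chain}, the cost. Moreover, $x\in C_j$ and $y\in D_j$ for all $j$. Let $F$ consist of the links obtained in this way and the links that belong to $M$. Every edge of every tree $T_S$ is realized by a link of $F$. Hence $F$ covers all cuts whose separators are in $\cS$.
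\end{proof}

\section{Covering the remaining cuts}\label{sec:flips}

Let $x_1y_1$ and $x_2y_2$ be links with $x_1,x_2\in K^-$ and $y_1,y_2\in K^+$ for a cut $K$. A \df{flip} across $K$ replaces them with $x_1y_2$ and $x_2y_1$. It preserves the degrees and, by \eqref{eq:square}, the cost. We use the next lemma to control which cuts a flip can uncover.

\begin{lemma}\label{lem:four}
Let $K$ be a small cut with $x_1,x_2\in K^-$ and $y_1,y_2\in K^+$. Let $Q$ and $Z$ be cuts whose tails contain $x_1$ but not $x_2$. Suppose that $Q^+$ contains $y_2$ but not $y_1$, and that $Z^+$ contains $y_1$ but not $y_2$. Then $Q$ and $Z$ are dependent, and neither $x_1y_1$ nor $x_2y_2$ covers $Q\vee Z$.
\end{lemma}
\begin{proof}
The cuts $Q$ and $K$ are in $L(x_1,y_2)$, and the cuts $Q\wedge K$ and $Z$ are in $L(x_1,y_1)$. So $Z\vee(Q\wedge K)$ is a cut. Its tail misses $x_2$ and hence does not contain $K^-$. By (F1), its head $Z^+\cap(Q^+\cup K^+)$ is not contained in $K^+$. Thus $Z^+$ meets $Q^+$, and $Q$ and $Z$ are dependent.

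The head of $Q\vee Z$ contains none of $x_1,y_1,y_2$. So $x_1y_1$ does not cover this cut, and $x_2y_2$ covers it only if $x_2\in Q^+\cap Z^+$ and $y_2\in Z^-$. Suppose that this is the case. Then the sets
\begin{equation}\label{eq:three}
Q^-\cap Z^-\cap K^-,\qquad Q^+\cap Z^+\cap K^-,\qquad Q^+\cap Z^-\cap K^+
\end{equation}
contain $x_1$, $x_2$ and $y_2$, respectively.

We show that $K^+\cap S_Q\subseteq Z^-$ for any three cuts for which the sets \eqref{eq:three} are nonempty. For such cuts, $Q\vee K$ and $T=\overline{Q\vee Z}$ are cuts. Each of $K$, $Q\vee K$ and $T$ has the second set of \eqref{eq:three} in its tail and the third in its head. The cuts $T\wedge K$ and $T\wedge(Q\vee K)$ have the same tail $Q^+\cap Z^+\cap K^-$, so by (F1) their heads are equal:
\[
Q^-\cup Z^-\cup K^+=Q^-\cup Z^-\cup(Q^+\cap K^+).
\]
This gives $K^+\cap S_Q\subseteq Z^-$.

Since $y_1\in K^+\cap Z^+$, it follows that $y_1\notin S_Q$, and therefore $y_1\in Q^-$. Now the sets \eqref{eq:three} for the cuts $\overline Q,\overline Z,K$ contain $x_2$, $x_1$ and $y_1$. So we also have $K^+\cap S_Q\subseteq Z^+$. Hence $K^+$ avoids $S_Q$. But $K$ is small, so $K^+$ induces a connected subgraph, and it contains $y_1\in Q^-$ and $y_2\in Q^+$. This is a contradiction.
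\end{proof}

\begin{theorem}\label{thm:flips}
A multiset $F$ of links that covers $\cF_i$ can be turned into one that covers $\cF_{i-1}$ by at most $3\Delta^2$ flips across $K_i$. Consequently, every multiset that covers $\cF_q$ can be turned into an augmenting multiset with the same cost and the same degrees.
\end{theorem}
\begin{proof}
We give each cut of $\cF_{i-1}$ a \df{rank}. The members of $\cF_i$ have rank $0$. Any other cut has rank $1$ if one of its sides is disjoint from $K_i^-$. If not, it has rank $2$ if one of its sides is disjoint from $K_i^+$, and rank $3$ otherwise. A cut and its reverse have the same rank.

We proceed in phases $\rho=1,2,3$. During phase $\rho$, all cuts of rank less than $\rho$ are covered. Let $K=\overline{K_i}$ in phase $1$, and let $K=K_i$ in the other two phases. In phase $3$, let $\cU$ be the family of the currently uncovered cuts of $\cF_{i-1}$. In phases $1$ and $2$, let $\cU$ consist only of those of them whose tails are disjoint from $K^+$. Up to reversal, $\cU$ is exactly the family of uncovered cuts of rank $\rho$. The phase ends when $\cU$ is empty.

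Every member of $\cU$ is dependent with $K$. In phase $3$ this follows from the definition of rank. In the other phases it crosses $K$ or $\overline K$, and the condition on its tail rules out $\overline K$.

{\em Choosing a flip.} Take a minimal member $P$ and a maximal member $Q$ of $\cU$ with $P\leq Q$. By Lemma~\ref{lem:closed}, $P\wedge K$ and $Q\vee K$ are in $\cF_{i-1}$. They are comparable with $K$ and not dependent with $\overline K$. So they have rank $0$, and $F$ covers them by links $x_1y_1$ and $x_2y_2$, respectively. Since $P$ and $Q$ are uncovered, we can name the ends so that
\[
x_1\in P^-\cap K^-,\quad y_1\in K^+\setminus P^+,\quad x_2\in K^-\setminus Q^-,\quad y_2\in Q^+\cap K^+ .
\]
As $P\leq Q$, the tails of both $P$ and $Q$ contain $x_1$ but not $x_2$, and both heads contain $y_2$ but not $y_1$. We flip these two links and call the result $F'$. The new link $x_1y_2$ covers $P$.

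{\em The flip uncovers no cut of rank at most $\rho$.} Let $Z\in\cF_{i-1}$ be covered by $F$ but not by $F'$. After reversing $Z$ if necessary, one of the following cases holds.
\begin{enumerate}
\item $x_2\in Z^-$ and $y_2\in Z^+$. The new links do not cover $Z$, so $x_1\notin Z^-$ and $y_1\notin Z^+$. We apply Lemma~\ref{lem:four} to $\overline K,\overline P,\overline Z$, with $y_2,y_1,x_2,x_1$ in place of $x_1,x_2,y_1,y_2$. It shows that $P\wedge Z$ is a cut covered by neither of the removed links. By Claim~\ref{cl:uncross}, no other link of $F$ covers it. Hence $P\wedge Z\in\cU$ by Lemma~\ref{lem:closed}. Its tail misses $x_1$, which contradicts the minimality of $P$.

\item $x_1\in Z^-$ and $y_1\in Z^+$. Now $x_2\notin Z^-$ and $y_2\notin Z^+$. In particular $Z$ crosses $K$, so its rank is positive. By Lemma~\ref{lem:four}, Claim~\ref{cl:uncross} and Lemma~\ref{lem:closed}, $W=Q\vee Z$ is a member of $\cF_{i-1}$ that $F$ does not cover. Its head misses $y_2$, so $W\notin\cU$ by the maximality of $Q$. This is possible only if $\rho<3$ and $Z^-$ meets $K^+$. Then both sides of $Z$ meet $K^+$.

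If $\rho=1$, then $K^+=K_i^-$, and so $Z$ has rank at least $2$. If $\rho=2$, then the uncovered cut $W$ has rank at least $2$, so $W^+$ meets $K_i^-=K^-$. Since $W^+\subseteq Z^+$ and $x_1\in Z^-$, both sides of $Z$ meet $K^-$ too, and $Z$ has rank $3$.
\end{enumerate}
So the rank of $Z$ exceeds $\rho$, as claimed.

{\em Counting the flips.} Within phase $\rho$, a covered cut of rank at most $\rho$ stays covered. Since $P$ was uncovered, the link $x_1y_2$ did not belong to $F$ at any earlier time of this phase. At most $\Delta^2$ different links cover $K$, so the phase has at most $\Delta^2$ flips. After phase $3$, all of $\cF_{i-1}$ is covered.
\end{proof}

Step 5 of Algorithm~\ref{alg:main} applies Theorem~\ref{thm:flips} for $i=q,q-1,\ldots,1$.

\section{Running time}\label{sec:time}

Fix any $k$ vertices as roots. Call an ordered pair $(v,w)$ \df{rooted} if $vw$ is a link and one of its ends is a root. There are at most $2k\Delta$ rooted pairs. Every separator misses some root, so every cut lies in $L(v,w)$ for a rooted pair $(v,w)$.

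\begin{claim}\label{cl:structure}
Let $vw$ be a link. Consider the cuts in $L(v,w)$ that avoid given pairs and have none of some given vertices in the tail. After $O(\Delta^3)$ preprocessing, which depends only on $(v,w)$, we can maintain the least and the greatest of these cuts, or the fact that there are none, while $O(\Delta^2)$ such constraints are added one by one. The total time is $O(\Delta^2)$. A maximal chain of these cuts can also be found in time $O(\Delta^2)$.
\end{claim}
\begin{proof}
Form a bipartite graph whose left class is a copy of the non-neighbors of $w$ and whose right class is a copy of the non-neighbors of $v$. Join two copies from different classes if the originals are equal or adjacent in $G$. Each class has at most $\Delta$ vertices, and $v$ and $w$ are isolated. So independent sets have size at most $\Delta+1$, and those of size $\Delta+1$ are the members of $L(v,w)$.

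We compute a maximum matching. By K\H{o}nig's theorem its size tells whether $L(v,w)$ is empty. If it is not, its members are the independent sets that contain all unmatched vertices and exactly one end of each matching edge. We give the two ends of each matching edge a common Boolean variable, which is true when the left end is chosen. Unmatched left vertices get the constant \emph{true}, and unmatched right vertices get \emph{false}. An edge $xy$ of the bipartite graph, or a pair $(x,y)$ to be avoided, becomes an implication from the variable of $x$ to that of $y$. Excluding $x$ from the tail is an implication from its variable to \emph{false}. Constraints on vertices outside the respective classes are void.

In the digraph of implications, the system is infeasible exactly when \emph{false} is reachable from \emph{true}. Otherwise, the least solution makes true just the variables reachable from \emph{true}, and the greatest makes false just those from which \emph{false} is reachable. Both sets only grow when arcs are inserted, so they can be maintained in linear total time. A maximal chain is read off a topological order of the strong components.
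\end{proof}

{\em Step 1.} For each rooted pair we keep a table of the pairs that have to be avoided according to Lemma~\ref{lem:closed}. Each entry records the first index $i$ for which $K_i$ or $\overline{K_i}$ required it. Appending a cut to the sequence updates all tables in time $O(k\Delta^3)$. The tables describe $\cF_i\cap L(v,w)$ for every $i$.

We go through the rooted pairs $(v,w)$. For each, we find a maximal chain in $\cF_i\cap L(v,w)$, where $i$ is the current length of the sequence, and we compute the pieces of its at most $\Delta$ separators. We record the large separators, and we append the small cuts whose separators are new. This is allowed, because a member of a chain crosses neither another member nor its reverse.

Afterwards, any small cut of $L(v,w)$ that is still in the family crosses no small member of the chain. By Lemma~\ref{lem:large} it crosses no large member either. So it belongs to the chain, by maximality. Similarly, if $vw$ bridges a large separator whose piece containing $v$ is $C$, then $(C,C^*)$ belongs to every $\cF_i$ and is comparable with all of $L(v,w)$. So it too belongs to the chain. Thus we obtain a skeleton, including all large separators. Since $|\cS|<2n$, the time is $O(kn\Delta^3)$.

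{\em Steps 2--4.} By Lemma~\ref{lem:size} there are fewer than $4n$ slots. Each has at most $\Delta+1$ half-edges. To count the connectors at a slot of $S$, fix two vertices in different pieces of $S$. If a piece of $S$ faces a piece $C'$ of $S'$, then $C'$ contains one of these two vertices, and exactly $p(S')-1$ slots serve $C'$. By Lemma~\ref{lem:size} the slot has at most $4\Delta$ connectors. So $G'$ has $O(n)$ vertices and $O(n\Delta)$ edges.

We compute the potentials, and test all pairs of separators for facing pieces, in time $O(n^2\Delta)$. The upper capacities add up to $O(n\Delta)$. By Theorem~\ref{thm:gabow}, Step 3 therefore takes time $O(n^2\Delta\min\{\Delta\log n,n\})$. Step 4 takes time $O(n^2)$.

{\em Step 5.} There are fewer than $6n$ phases. During a phase, no cut returns to $\cU$ after leaving it. So we may regard the removed links as still present until the phase ends. Then each family $\cU\cap L(v,w)$ has the form considered in Claim~\ref{cl:structure}, and a flip adds four pairs to be avoided. We maintain the least and the greatest member of this family for every rooted pair, together with the sizes of their tails.

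As $P$ we take the least member with the smallest tail, over all rooted pairs. It is minimal in $\cU$. Since $\cU$ is closed under meets of dependent cuts, every member of $\cU$ that is dependent with $P$ lies above $P$. Fix $x\in P^-$. Call the greatest member of $\cU\cap L(v,w)$ a candidate if its tail contains $x$ and $w\in P^+$. All candidates lie above $P$, and every member of $\cU$ above $P$ lies below a candidate. So as $Q$ we can take the candidate with the largest tail.

Choosing $P$, $Q$ and the two links takes time $O(k\Delta+\Delta^2)$ if the links are found by scanning all pairs. To avoid the second term, we store for each $x\in K^-$ the list of distinct links of $F$ from $x$ to $K^+$, with their multiplicities, and likewise for each $y\in K^+$. Any link from $P^-\cap K^-$ to $K^+$ can serve as $x_1y_1$, and any link from $Q^+\cap K^+$ to $K^-$ can serve as $x_2y_2$. So the links are found, and the lists are updated, in time $O(\Delta)$. Hence a phase takes time $O(k\Delta^3)$, and Step 5 takes time $O(kn\Delta^3)$. This completes the proof of Theorem~\ref{thm:main}.

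\section{Degree sequences of augmenting sets}

By Theorems~\ref{thm:to-matching}, \ref{thm:from-matching} and~\ref{thm:flips}, augmenting multisets of $G$ and admissible multisets of $G'$ realize the same pairs of a cost and a degree sequence. We give two applications.

For $d\in\mathbb{Z}^V$, let $f_G(d)$ be the minimum cost of an augmenting multiset with degree sequence $d$, or $+\infty$ if there is none. Let $\chi_v$ be the unit vector of $v$. A \df{step} from $d$ to $d'$ is a vector $\pm\chi_v$ whose addition to $d$ decreases the $\ell_1$-distance to $d'$. Following Murota \cite{Murota06}, a function $f$ is \df{M-convex} (on a constant-parity jump system) if, for all $d,d'$ with finite values and every step $\alpha$ from $d$ to $d'$, there is a step $\beta$ from $d+\alpha$ to $d'$ with
\[
f(d)+f(d')\geq f(d+\alpha+\beta)+f(d'-\alpha-\beta).
\]
The next theorem is the analogue, for all $k$, of results on square-free $2$-matchings from \cite{BK12,KST12}.

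\begin{theorem}\label{thm:mconvex}
Let $G$ be $(k-1)$-connected and let $c$ be arbitrary nonnegative costs on its links. Then $c$ is locally vertex-induced if and only if $f_{\widehat G}$ is M-convex for every graph $\widehat G$ obtained from $G$ by adding a possibly empty set of links.
\end{theorem}
\begin{proof}
Let $c$ be locally vertex-induced. Every cut of $\widehat G$ is a cut of $G$, so it suffices to consider $\widehat G=G$. Take cheapest admissible multisets $M$ and $M'$ with degree sequences $d$ and $d'$, and disregard their common edges. At each vertex of $G'$, pair as many edges of $M$ as possible with edges of $M'$. Nothing remains unpaired at a slot. At $v\in V$ there remain $|d(v)-d'(v)|$ unpaired edges, all from the multiset with the larger degree. Start with an unpaired edge at the vertex of $\alpha$ and follow the pairs until the trail ends. Exchanging the edges of this trail between $M$ and $M'$ gives two admissible multisets with the same total cost. Their degree sequences are $d+\alpha+\beta$ and $d'-\alpha-\beta$ for some step $\beta$ from $d+\alpha$ to $d'$.

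Conversely, suppose that $c$ is not vertex-induced on the links covering a cut $X$. Then there are $x_1,x_2\in X^-$ and $y_1,y_2\in X^+$ with $c(x_1y_1)+c(x_2y_2)<c(x_1y_2)+c(x_2y_1)$. Let $\widehat G$ arise by adding all links that do not cover $X$. Its only cuts are $X$ and $\overline X$. Take $d=\chi_{x_1}+\chi_{y_1}$, $d'=\chi_{x_2}+\chi_{y_2}$ and $\alpha=-\chi_{x_1}$. The only step $\beta$ for which $f_{\widehat G}(d+\alpha+\beta)$ is finite is $\chi_{x_2}$, and it violates the required inequality.
\end{proof}

\begin{theorem}\label{thm:base}
Let $G$ be $(k-1)$-connected and let $c(xy)=r(x)+r(y)$ for all links, where $r:V\to\mathbb{R}_{>0}$. Then the degree sequences of the minimum cost augmenting sets are exactly the integer points of the base polytope of an integer polymatroid.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the graph formed by the slots and the connectors. An admissible multiset without links consists of a matching of $\Gamma$ and one half-edge at each slot that this matching misses. Let $\mathcal{B}$ be the set of degree sequences of those admissible multisets of this kind whose matching is maximum.

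We use standard facts on matroids and polymatroids, see \cite{Schrijver03}. The sets of slots missed by maximum matchings are the bases of a matroid, the dual of the matching matroid. Replace each slot with parallel elements, one for each of its half-edges, and group all these elements by their ends in $V$. The members of $\mathcal{B}$ are the vectors that count the elements of a base in each group. So $\mathcal{B}$ is the set of integer points of a base polytope. The same holds for the members of $\mathcal{B}$ that minimize $r\cdot d$, since a face of a base polytope is a base polytope.

The cost of a multiset with degree sequence $d$ is $r\cdot d$, and $r$ is positive. So a cheapest admissible multiset contains no link. Its matching is maximum, for otherwise an augmenting path in $\Gamma$ would let us drop two half-edges. Hence the degree sequences of the cheapest admissible multisets are the minimizers of $r\cdot d$ in $\mathcal{B}$. These are also the degree sequences of the cheapest augmenting multisets, and such multisets have no repeated links.
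\end{proof}

\end{document}
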